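# The Exact Price of Converting a Decision Tree into a Partially Interpretable Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fitted decision tree becomes partially interpretable when some of its leaves defer to a black box. Schwartz, Berton and van Erven (2026) showed that, for two classes, converting a most accurate tree loses at most $1/8+\alpha$ against an oracle that may choose a new tree for every deferral budget. Here $\alpha$ measures how unevenly the black box's errors are spread.

We determine the smallest loss that can be guaranteed, for every $\alpha$ and any number of classes, and give an explicit leaf impurity whose minimizer attains it. For two classes this loss is $3/2-\sqrt2\approx0.086$ at $\alpha=0$, and it never exceeds $1/5$.

We also find the exact worst case for a most accurate tree, and show that a rule that ignores the black box can improve on it precisely when $\alpha<1/8$. Finally, we determine the optimal loss when $m$ trees may be converted. For two classes and an arbitrary black box it is $1/(4m^2+1)$.

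## 1 Introduction

A partially interpretable model answers some inputs with a simple rule and passes the others to a black box (Wang and Lin, 2021; Frost et al., 2024). The acceptable fraction of deferred inputs is often settled only after training. It is therefore convenient to fit one decision tree and later *convert* it, by choosing which leaves defer. The drawback is that a tree suited to one deferral budget may be poor for another.

Schwartz, Berton and van Erven (2026, Theorem 1) bounded this loss for binary labels. Let $\gamma(t)$ be the convexified risk of the converted tree at deferral budget $t$, and let $\gamma^*(t)$ be that of an oracle over all candidate trees. If the tree has risk $\hat R=R^*+\epsilon$ without deferral, where $R^*$ is optimal, and conversion has slack $\delta$, then

$$
\gamma(t)-\gamma^*(t)\le \hat R(1-2R^*)+\delta+\alpha\le\tfrac18(1+2\epsilon)^2+\delta+\alpha. \tag{1}
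$$

The parameter $\alpha$ is the inhomogeneity of the black box. They name two limitations: the result covers only two classes, and it becomes uninformative for large $\alpha$. We remove both, and replace the constant $1/8$ by the optimal one.

**An optimal criterion.** The most accurate tree is not always the best one to convert. In Section 3 we instead score a tree at two carefully chosen deferral prices. Like the usual impurities, this score is a sum over leaves. Theorem 1 shows that converting its minimizer loses at most an explicit amount $V(\alpha)$, and that no way of selecting one tree can guarantee less. For two classes,

$$
V(\alpha)\le\min\left\{\tfrac32-\sqrt2+\tfrac34\alpha,\ \tfrac15\right\}.
$$

**Trees that ignore the black box.** Theorem 2 keeps the hypotheses of (1) and gives the exact worst case for any number of classes. It shows that a change of criterion is necessary to get below $1/8$. Theorem 3 identifies the values of $\alpha$ for which an improvement is possible without consulting the black box when selecting the tree.

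**Several trees.** Theorem 4 gives the optimal guarantee when the budgets may be shared among $m$ trees. The table summarizes the binary case with exact optimization. Its entry $3/8$ uses the fact that inhomogeneity never exceeds $1/4$.

| | $\alpha=0$ | Arbitrary black box |
|---|---|---|
| Bound (1) | $1/8$ | $3/8$ |
| Most accurate tree, exact worst case (Theorem 2) | $1/8$ | $1/3$ |
| One tree, optimal (Theorem 1) | $3/2-\sqrt2$ | $1/5$ |
| $m$ trees, optimal (Theorem 4) | $1/(2m+\sqrt2)^2$ | $1/(4m^2+1)$ |

**Further related work.** The setting, the passage to Lagrangian values, and the comparison with always or never deferring come from Schwartz et al. (2026). Heile et al. (2026) train trees, and sequences of trees, for a given deferral penalty. Optimal conversion is a version of the reject rule of Chow (1970).

Kearns and Mansour (1999) designed an impurity to improve a different worst-case guarantee, the boosting rate. Viewing impurities as mixtures of elementary decision problems goes back to work on scoring rules (Schervish, 1989). Training once and post-processing for many losses is also the aim of omniprediction (Gopalan et al., 2022), where the predictor need not belong to the benchmark class.

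The order $m^{-2}$ is classical for approximating convex curves (Rote, 1992). Our covering argument follows the greedy approach to convex Pareto sets (Diakonikolas and Yannakakis, 2008). What is new in Theorem 4 is the exact value for deferral.

## 2 Partially Interpretable Models

### 2.1 Setting

Let $(X,Y)\sim P$, where $Y$ takes one of $K\ge2$ labels, and put $\kappa=1-1/K$. The black box is a classifier $b$ with risk $\beta=P(b(X)\ne Y)$. Let $\mathcal C$ be any nonempty class of finite partitions of the input space, such as the leaf partitions of trees of bounded depth. An *instance* is a triple $(P,b,\mathcal C)$.

A model $f=(\mathcal P,\sigma)$ consists of a partition $\mathcal P\in\mathcal C$ and a map $\sigma$ that gives each cell a label or the instruction to defer. Write $R(f_{|b})$ for its error probability when $b$ answers the deferred inputs, and $U(f)$ for its probability of deferring. Its Lagrangian cost is $\Phi_\lambda(f)=R(f_{|b})+\lambda U(f)$.

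Each partition defines two random variables. If $\mathcal A$ is the cell containing $X$, they take the values

$$
q=\min_y P(Y\ne y\mid X\in\mathcal A)\in[0,\kappa],\qquad e=P(b(X)\ne Y\mid X\in\mathcal A)\in[0,1].
$$

We write $\mathbb E_{\mathcal P}$ for expectations over them. The risk without deferral is $R(\mathcal P)=\mathbb E_{\mathcal P}q$, and $R^*=\inf_{\mathcal P\in\mathcal C}R(\mathcal P)$. Throughout, $\alpha$ is any upper bound on the inhomogeneity of Schwartz et al.:

$$
\mathbb E_{\mathcal P}(e-\beta)_+=\mathbb E_{\mathcal P}(\beta-e)_+\le\alpha\qquad\text{for all }\mathcal P\in\mathcal C. \tag{2}
$$

The equality holds because $\mathbb E_{\mathcal P}e=\beta$. The choice $\alpha=1$ is always valid.

A *conversion of $\mathcal P$ with slack $\delta$* supplies, for each $\lambda\ge0$, a model with partition $\mathcal P$ whose cost $\Phi_\lambda$ is within $\delta$ of the best such model. For a set $\mathcal G$ of models, let

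$$
\gamma_{\mathcal G}(t)=\inf\big\{r:(u,r)\in\operatorname{conv}\{(U(f),R(f_{|b})):f\in\mathcal G\},\ u\le t\big\},\qquad t\in[0,1].
$$

We write $\gamma^*$ when $\mathcal G$ contains all models. We write $\gamma$ when it contains the conversions of the selected partition or partitions.

### 2.2 Frontiers versus Lagrangian Values

Call $z=\beta+\lambda$ the *price* of deferral and $Q=q-e+\beta$ the *adjusted error* of a cell. Then $\mathbb E_{\mathcal P}Q=R(\mathcal P)$, and (2) gives

$$
\beta-1\le Q\le\beta+\kappa,\qquad \mathbb E_{\mathcal P}(-Q)_+\le\alpha,\qquad \mathbb E_{\mathcal P}(Q-\kappa)_+\le\alpha. \tag{3}
$$

For real $z$, define the concave, nondecreasing functions

$$
F_{\mathcal P}(z)=\mathbb E_{\mathcal P}\min\{Q,z\},\qquad F^*(z)=\inf_{\mathcal P\in\mathcal C}F_{\mathcal P}(z).
$$

Since $e-\beta$ has mean zero,

$$
F_{\mathcal P}(\beta+\lambda)=\mathbb E_{\mathcal P}\min\{q,e+\lambda\}=\min_\sigma\Phi_\lambda((\mathcal P,\sigma)).
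$$

In particular,

$$
0\le F_{\mathcal P}(z)\le\min\{z,R(\mathcal P)\}\quad(z\ge\beta),\qquad F_{\mathcal P}(z)=R(\mathcal P)\quad(z\ge\beta+\kappa). \tag{4}
$$

For a finite nonempty set $\mathcal M\subseteq\mathcal C$ of selected partitions, put

$$
\Gamma(\mathcal M)=\sup_{z\ge\beta}\Big(\min_{\mathcal P\in\mathcal M}F_{\mathcal P}(z)-F^*(z)\Big).
$$

**Lemma 1.** *If each partition in $\mathcal M$ is converted with slack $\delta$, then*

$$
\Gamma(\mathcal M)\le\sup_{t\in[0,1]}\big(\gamma(t)-\gamma^*(t)\big)\le\Gamma(\mathcal M)+\delta.
$$

The upper bound is the duality argument of Schwartz et al. Appendix A.1 proves both directions. It therefore suffices to study $\Gamma$.

## 3 Learning a Tree for Conversion

Our target guarantee is the continuous, nondecreasing function

$$
V(\alpha)=\begin{cases}
3\kappa-2\sqrt{\kappa(2\kappa-\alpha)}, & 0\le\alpha\le 2\kappa/9,\\[2pt]
\sqrt{\kappa\alpha/2}, & 2\kappa/9\le\alpha\le\bar\alpha,\\[2pt]
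\kappa/(2+\kappa), & \alpha\ge\bar\alpha,
\end{cases}
\qquad\text{where }\bar\alpha=\frac{2\kappa}{(2+\kappa)^2}.
$$

We select a partition by minimizing $\Psi(\mathcal P)=\mathbb E_{\mathcal P}\phi(Q)$, with the impurity $\phi$ chosen as follows.

**Moderate inhomogeneity.** If $\alpha<\bar\alpha$, set

$$
g=V(\alpha),\qquad\theta=\frac{g-\alpha}{g+\alpha},\qquad h=\kappa-\theta g,\qquad \phi(x)=\theta\min\{x,g\}+\min\{x,h\}. \tag{5}
$$

At $\alpha=0$ we have $Q=q$, so this criterion does not involve the black box.

**Arbitrary inhomogeneity.** If $\alpha\ge\bar\alpha$, set

$$
\phi(x)=\min\{x,\beta\}+x. \tag{6}
$$

Then $\Psi(\mathcal P)=\mathbb E_{\mathcal P}[\min\{q,e\}+q]$, which is the risk when deferral is free plus the risk when it is forbidden. This criterion has no parameters and may be used for every black box.

## 4 Optimal Bounds on Conversion Accuracy

**Theorem 1.** *Let $K\ge2$ and $\alpha\ge0$.*

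*(a) Suppose that (2) holds, that $\hat{\mathcal P}\in\mathcal C$ satisfies $\Psi(\hat{\mathcal P})\le\inf_{\mathcal P\in\mathcal C}\Psi(\mathcal P)+\epsilon$, and that $\hat{\mathcal P}$ is converted with slack $\delta$. Then*

$$
\gamma(t)-\gamma^*(t)\le V(\alpha)+\epsilon+\delta\qquad\text{for all }t\in[0,1].
$$

*(b) There is an instance satisfying (2) on which every conversion of every single partition in $\mathcal C$ has $\sup_t(\gamma(t)-\gamma^*(t))\ge V(\alpha)$.*

For two classes the formula reads

$$
V(\alpha)=\begin{cases}
\frac32-\sqrt{2-2\alpha}, & \alpha\le1/9,\\
\frac12\sqrt\alpha, & 1/9\le\alpha\le4/25,\\
\frac15, & \alpha\ge4/25.
\end{cases}
$$

Its slope is at most $3/4$, so it improves both the constant and the coefficient of $\alpha$ in (1). For $K$ classes and no assumption on the black box, the optimal guarantee is $(K-1)/(3K-1)$.

As in (1), $\epsilon$ is the optimization error of the tree learner, but it is now measured in the criterion $\Psi$. The distribution is arbitrary and may be the empirical distribution of a sample.

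### 4.1 Proof of Theorem 1

We use one lemma for each part. Their complete proofs are in Appendix B.1.

**Lemma 2.** *Assume (2). For each $z\ge\beta$ there is $w\in[0,1]$ such that, for all $\hat{\mathcal P},\mathcal P\in\mathcal C$,*

$$
F_{\hat{\mathcal P}}(z)-F_{\mathcal P}(z)\le w\big(\Psi(\hat{\mathcal P})-\Psi(\mathcal P)\big)+V(\alpha).
$$

*Proof sketch.* Approximate $\min\{x,z\}$ by a multiple $w\phi(x)$ of the impurity. The remainder is piecewise linear, and (3) limits how much its expectation can differ between two partitions. The parameters in (5) balance the worst intermediate price against the highest price.

**Lemma 3.** *There is an instance satisfying (2), with $\mathcal C=\{\mathcal P_1,\mathcal P_2\}$, such that*

$$
F_{\mathcal P_2}(\beta)-F_{\mathcal P_1}(\beta)\ge V(\alpha),\qquad R(\mathcal P_1)-R(\mathcal P_2)=V(\alpha).
$$

*Proof sketch.* Take two classes and large $\alpha$. The first tree can only guess on $4/5$ of the inputs, where the black box is always right. On the remaining inputs the tree is right and the black box is wrong. On every leaf of the second tree, both the majority label and the black box have error $1/5$. The risks of the two trees are $2/5$ and $1/5$ without deferral, but $0$ and $1/5$ with free deferral.

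Lemma 2 gives $\Gamma(\{\hat{\mathcal P}\})\le V(\alpha)+\epsilon$. Lemma 3 and (4) give $\Gamma(\{\mathcal P_i\})\ge V(\alpha)$ for $i=1,2$. Lemma 1 now yields both parts of the theorem. ∎

### 4.2 Trees That Ignore the Black Box

We first return to the hypotheses of (1).

**Theorem 2.** *Assume (2), let $\hat{\mathcal P}\in\mathcal C$ have risk $\hat R=R^*+\epsilon$, and convert it with slack $\delta$. Then for all $t\in[0,1]$,*

$$
\gamma(t)-\gamma^*(t)\le\epsilon+\delta+\max_{0\le u\le R^*/\kappa}\Big\{u(\kappa-\hat R)+\min\{\alpha,\ u\hat R,\ u(1-u)\}\Big\}. \tag{7}
$$

*For $\delta=0$ this is sharp for every $K$, $\alpha$ and $0\le R^*\le\hat R\le\kappa$. For $\epsilon=\delta=0$, its maximum over $R^*$ is*

$$
W(\alpha)=\begin{cases}\kappa/4+\alpha, & \alpha\le\kappa/4,\\ \min\{\sqrt{\kappa\alpha},\ \kappa/(1+\kappa)\}, & \alpha\ge\kappa/4.\end{cases}
$$

Keeping only $\alpha$ in the minimum in (7) gives $\hat R(1-R^*/\kappa)+\delta+\alpha$, which is (1) when $K=2$. Comparing the formulas shows that $V(\alpha)<W(\alpha)$ for every $\alpha$.

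For positive $\alpha$, the criterion of Theorem 1 consults the black box. Call a deterministic rule for choosing a partition *blind* if it depends only on $P$ and $\mathcal C$. Risk minimization is blind. So is minimization of

$$
\Psi_c(\mathcal P)=\mathbb E_{\mathcal P}\big[\min\{q,c\}+\min\{q,\kappa-c\}\big],\qquad 0<c<\kappa/2.
$$

**Theorem 3.** *(a) Assume (2). If $\hat{\mathcal P}\in\mathcal C$ minimizes $\Psi_c$ to within $\epsilon$ and is converted with slack $\delta$, then $\gamma(t)-\gamma^*(t)\le B_c(\alpha)+\epsilon+\delta$ for all $t$, where*

$$
B_c(\alpha)=\alpha+\max\left\{c,\ \max_{c\le v\le\kappa/2}\Big(\frac{v(\kappa-c-v)}{\kappa}+\frac{c\alpha}{v}\Big)\right\}.
$$

*For $c=V(0)$ we have $B_c(0)=V(0)$. For every $\alpha<\kappa/4$, some $c$ satisfies $B_c(\alpha)<W(\alpha)$.*

*(b) If $\alpha\ge\kappa/4$, every blind rule has $\sup_t(\gamma(t)-\gamma^*(t))\ge W(\alpha)$ on some instance satisfying (2).*

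Thus risk minimization is worst-case optimal among blind rules if and only if $\alpha\ge\kappa/4$. Theorems 2 and 3 are proved in Appendices B.2 and B.3.

## 5 Converting Several Trees

For $\beta,u\in[0,1]$, define

$$
a_\beta(u)=\min\{\alpha,\ u\beta,\ (1-u)(1-\beta)\}.
$$

This bounds how much error mass the black box can save, relative to its average, on a union of cells of probability $u$.

Call $g>0$ *feasible* for $m$ if there are $\beta\in[0,1]$, $\beta\le z\le z'$ and $0\le u'\le u\le1$ with

$$
(1-u)z+a_\beta(u)\ge g, \tag{8}
$$

$$
(u-u')(z'-z)\ge2(m-1)^2g, \tag{9}
$$

$$
u'(\kappa-z')+a_\beta(u')\ge2g. \tag{10}
$$

Let $V_m(\alpha)$ be the supremum of the feasible values.

**Theorem 4.** *Let $K\ge2$, $m\ge1$ and $\alpha\ge0$.*

*(a) For every instance satisfying (2) and every $\eta>0$, there are at most $m$ partitions in $\mathcal C$ whose conversions with slack $\delta$ satisfy $\gamma(t)-\gamma^*(t)\le V_m(\alpha)+\eta+\delta$ for all $t$. If $\mathcal C$ is finite, one may take $\eta=0$.*

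*(b) On some instance satisfying (2), every choice of at most $m$ partitions has $\sup_t(\gamma(t)-\gamma^*(t))\ge V_m(\alpha)$.*

*(c) We have $V_1=V$, and*

$$
V_m(0)=\frac{\kappa}{(1+\sqrt2\,m)^2},\qquad V_m(\alpha)=\frac{\kappa}{2m^2+\kappa}\quad\text{for }\alpha\ge\frac{\kappa}{2m^2+\kappa}.
$$

Both expressions in (c) are asymptotic to $\kappa/(2m^2)$, so inhomogeneity affects only lower-order terms as $m$ grows. For binary labels, two trees always come within $1/17$ of the oracle and three within $1/37$, up to $\eta+\delta$.

*Proof sketch.* Each model is within $g$ of optimal on an interval of prices. Cover the prices greedily from the left. If $m$ partitions do not suffice, the slopes of $F^*$ at the points visited show that $g$ is feasible. Conversely, a feasible point can be turned into $m+1$ partitions, each of which beats all the others by $g$ at some price. Appendix C gives the complete proof.

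## 6 Conclusion

The unavoidable cost of committing to one tree before choosing a deferral budget is exactly $V(\alpha)$, and a piecewise linear leaf impurity attains it. Risk minimization has a strictly larger worst case at every level of inhomogeneity. With $m$ trees the cost falls quadratically, with the same leading constant for all $\alpha$.

**Limitations and future work.** Like (1), Theorem 1 is conditional on optimization error, and we do not show that greedy splitting makes this error small. Theorem 4 counts the trees that must be kept and gives no bound on the time needed to find them. The lower bounds use trees with one multiway split, together with a black box that reads an additional feature. They prove optimality in the generality of (1), but particular tree classes may allow smaller constants. The exact optimum among blind rules remains open for $0<\alpha<\kappa/4$.

## A Supplement to Section 2

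### A.1 Proof of Lemma 1

There are only finitely many converted models. Those supplied at $\lambda$ satisfy $\lambda U(f)\le1+\delta$, so for large $\lambda$ they have $U(f)=0$. Hence $\gamma$ is finite, convex, nonincreasing and piecewise linear on $[0,1]$.

Fix $t$ and a subgradient $-\lambda\le0$ of $\gamma$ at $t$. Every converted model $f$ satisfies

$$
\gamma(t)+\lambda t\le\gamma(U(f))+\lambda U(f)\le\Phi_\lambda(f).
$$

Thus $\gamma(t)+\lambda t\le\min_{\mathcal P\in\mathcal M}F_{\mathcal P}(\beta+\lambda)+\delta$. Also $\gamma^*(t)+\lambda t\ge F^*(\beta+\lambda)$, since a lower bound on $r+\lambda u$ survives convex combinations. Subtracting gives the upper bound.

For the lower bound, take any model $f$ and any $\lambda\ge0$, and set $t=U(f)$. Then

$$
\gamma(t)+\lambda t\ge\min_{\mathcal P\in\mathcal M}F_{\mathcal P}(\beta+\lambda),\qquad\gamma^*(t)+\lambda t\le\Phi_\lambda(f).
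$$

Subtract and take the supremum over $f$ and $\lambda$. ∎

### A.2 The Lines of a Partition

Let $D$ be a union of cells of $\mathcal P$ with probability $u$. Deferring on $D$ and predicting a most likely label elsewhere costs

$$
\ell(z)=\mathbb E_{\mathcal P}[q\mathbf 1_{D^c}]+uz-\mathbb E_{\mathcal P}[(\beta-e)\mathbf 1_D]
$$

at price $z$. We call these functions the *lines* of $\mathcal P$. Their pointwise minimum is $F_{\mathcal P}$.

**Lemma 4.** *Under (2), every line of $\mathcal P\in\mathcal C$ with slope $u$ satisfies*

$$
\ell(z)\ge(R(\mathcal P)-\kappa u)_++uz-a_\beta(u).
$$

*Moreover, $a_\beta(u)\le u(1-u)$, and $u\mapsto uz-a_\beta(u)$ is nondecreasing whenever $z\ge\beta$.*

*Proof.* Since $0\le q\le\kappa$, we have $\mathbb E_{\mathcal P}[q\mathbf 1_{D^c}]\ge(R(\mathcal P)-\kappa u)_+$. The quantity

$$
\mathbb E_{\mathcal P}[(\beta-e)\mathbf 1_D]=\mathbb E_{\mathcal P}[(e-\beta)\mathbf 1_{D^c}]
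$$

is at most $\alpha$ by (2), at most $u\beta$ because $e\ge0$, and at most $(1-u)(1-\beta)$ because $e\le1$. This proves the first claim.

Averaging $u\beta$ and $(1-u)(1-\beta)$ with weights $1-u$ and $u$ gives the second. The third holds because every slope of $a_\beta$ is at most $\beta$. ∎

### A.3 Constructing Instances

The *profile* of a partition is the law of $(q,e)$.

**Lemma 5.** *Take finitely many finitely supported laws on $[0,\kappa]\times[0,1]$ whose second coordinates all have mean $\beta$. There is an instance with black-box risk $\beta$ whose partitions have exactly these profiles.*

*Proof.* Let the $i$th law give mass $p_{ij}$ to $(q_{ij},e_{ij})$. Identify the labels with $\mathbb Z_K$. Draw $Y$ uniformly and, independently, $B\sim\mathrm{Bernoulli}(\beta)$. Independently for each $i$, given $(Y,B)$, draw:

- a type $J_i$ that depends only on $B$, with $P(J_i=j,B=1)=p_{ij}e_{ij}$ and $P(J_i=j,B=0)=p_{ij}(1-e_{ij})$;
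- a hint $H_i$ that equals $Y$ with probability $1-q_{iJ_i}$ and is otherwise uniform on the remaining labels.

Set $X_0=Y+B \bmod K$ and $X_i=(J_i,H_i)$. Let $X=(X_0,X_1,\dots)$ and $b(X)=X_0$, so that $b$ errs exactly when $B=1$. Let $\mathcal P_i$ partition the inputs by the value of $X_i$.

Given $J_i$, the variable $B$ is independent of $(Y,H_i)$. So $b$ has error $e_{ij}$ on every cell of type $j$. On such a cell the hinted label has posterior probability $1-q_{ij}$, and each other label has posterior probability $q_{ij}/(K-1)$. Since $q_{ij}\le\kappa$, the hint is a most likely label, and $q=q_{ij}$. ∎

Given $\beta$, let $\Pi(u,a,r)$ be the profile with

- mass $u$ on *hard* cells, where $(q,e)=(\kappa,\ \beta-a/u)$;
- mass $1-u$ on *easy* cells, where $(q,e)=(r,\ \beta+a/(1-u))$.

A type of mass zero is omitted. If $r\in[0,\kappa]$ and $0\le a\le a_\beta(u)$, this is a valid profile with $\mathbb Ee=\beta$ and $\mathbb E(e-\beta)_+=a\le\alpha$. Its risk is $\kappa u+(1-u)r$. Deferring on exactly the hard cells gives the line

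$$
z\mapsto(1-u)r+uz-a. \tag{11}
$$

We will also use that $u\beta\le(1-u)(1-\beta)$ whenever $u+\beta\le1$.

## B Supplement to Section 4

### B.1 Deferred Proofs for Theorem 1

Write $g=V(\alpha)$, and note that $0<g\le\kappa/(2+\kappa)<\kappa/2$. The definition of $V$ gives

$$
\begin{aligned}
&g\le\kappa/3\ \text{ and }\ (\kappa-g)^2=4\kappa(g-\alpha) &&\text{if }\alpha\le2\kappa/9,\\
&g\ge\kappa/3\ \text{ and }\ 2g^2/\kappa=\min\{\alpha,\bar\alpha\} &&\text{if }\alpha\ge2\kappa/9.
\end{aligned} \tag{12}
$$

**Proof of Lemma 2.** For $w\in[0,1]$, put $\Delta(x)=\min\{x,z\}-w\phi(x)$. We must choose $w$ so that

$$
S:=\mathbb E_{\hat{\mathcal P}}\Delta(Q)-\mathbb E_{\mathcal P}\Delta(Q)\le g.
$$

*Criterion (5).* Suppose $\alpha<\bar\alpha$. We first show that

$$
\alpha+\frac{v(\kappa-g-v)}{\kappa}\le g\qquad\text{for all }v\ge g. \tag{13}
$$

If $\alpha\le2\kappa/9$, the left side is largest at $v=(\kappa-g)/2$. Otherwise $(\kappa-g)/2\le g$, so on the stated range it is largest at $v=g$. In both cases the maximum equals $g$ by (12).

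Taking $v=\kappa/2$ gives

$$
\alpha+(\kappa-2g)/4\le g. \tag{14}
$$

In particular, $\alpha<g$ and $0<\theta\le1$. The definitions of $\theta$ and $h$ imply

$$
\theta g+(1+\theta)\alpha=g,\qquad h-g=\kappa-2g+(1+\theta)\alpha. \tag{15}
$$

Let $z_0=\kappa/(1+\theta)\ge\kappa/2$. Since $h-g=(1+\theta)(z_0-g)$, we have $g<z_0<h$. We distinguish four ranges of $z$.

*Case 1: $z\le g$.* Take $w=0$. By (4), $S\le z\le g$.

In the next two cases $g\le z\le h$. The function $\Delta$ then has successive slopes

$$
1-w(1+\theta),\qquad 1-w,\qquad -w,\qquad 0,
$$

with breakpoints at $g$, $z$ and $h$.

*Case 2: $g\le z\le z_0$.* Take $w=z/\kappa$, and let $s=1-w(1+\theta)\ge0$. Then $\Delta(0)=\Delta(h)=0$, so

$$
-s(-x)_+\le\Delta(x)\le\Delta(z)=z-w(\theta g+z).
$$

By (3), (15) and (13),

$$
S\le z-w(\theta g+z)+s\alpha=\alpha+z-w(g+z)=\alpha+\frac{z(\kappa-g-z)}{\kappa}\le g.
$$

*Case 3: $z_0\le z\le h$.* Take $w=(z-g)/(h-g)\in[1/(1+\theta),1]$, and let $s=w(1+\theta)-1\in[0,\theta]$. Now $\Delta(g)=\Delta(h)$, so

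$$
0\le\Delta(x)-\Delta(g)\le\max\{sg,\ w(1-w)(h-g)\}+s(-x)_+.
$$

By (3),

$$
S\le\max\{s(g+\alpha),\ w(1-w)(h-g)+s\alpha\}.
$$

The first entry is at most $\theta(g+\alpha)=g-\alpha$. By (15), the second equals

$$
w(1-w)(\kappa-2g)+\big((1+\theta)w(2-w)-1\big)\alpha.
$$

This is at most $(\kappa-2g)/4+\alpha$, and hence at most $g$ by (14).

*Case 4: $z\ge h$.* Take $w=1$. Using $\kappa-h=\theta g$, we obtain

$$
0\le\Delta(x)+\theta g\le\theta(g-x)_++(x-h)_+\le\theta g+\theta(-x)_++(x-\kappa)_+.
$$

By (3) and (15), $S\le\theta g+(1+\theta)\alpha=g$.

*Criterion (6).* Suppose $\alpha\ge\bar\alpha$. By (4), it suffices to consider $\lambda=z-\beta\in[0,\kappa]$. Take $w=(1+\lambda)/(2+\kappa)$. Up to an additive constant, $\Delta(\beta+x)$ equals

$$
d(x)=\min\{x,\lambda\}-w(\min\{x,0\}+x).
$$

By (3), only $x\in[-1,\kappa]$ is relevant. The function $d$ is linear between consecutive points of $-1,0,\lambda,\kappa$. Direct calculation gives $d(-1)=d(\kappa)$ and

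$$
d(\lambda)-d(0)=(1-w)\lambda=\frac{\kappa-(1-\lambda)(\kappa-\lambda)}{2+\kappa},
$$

$$
d(\lambda)-d(\kappa)=w(\kappa-\lambda)=\frac{\kappa-\lambda(1-\kappa+\lambda)}{2+\kappa}.
$$

Both differences lie in $[0,\kappa/(2+\kappa)]=[0,g]$. The range of $d$ therefore has length at most $g$, and $S\le g$. ∎

**Proof of Lemma 3.** Choose parameters as follows.

- If $\alpha\le2\kappa/9$, take $\beta=(\kappa-g)/2$, $u=1-\beta/\kappa$ and $a=\alpha$.
- Otherwise, take $\beta=g$, $u=2g/\kappa$ and $a=u\beta$.

In both cases, (12) gives $a\le\alpha$, $\beta\ge g$ and

$$
u\beta-a=\beta-g,\qquad\kappa u=\beta+g.
$$

In particular, $a\le u\beta$. We also have $u+\beta\le1$. In the first case this follows from $\kappa\le1$, and in the second from $g\le\kappa/(2+\kappa)$. Hence $a\le a_\beta(u)$.

Use Lemma 5 to give $\mathcal P_1$ the profile $\Pi(u,a,0)$ and $\mathcal P_2$ the profile $\Pi(0,0,\beta)$. Then $F_{\mathcal P_2}(\beta)=R(\mathcal P_2)=\beta$. By (11), $F_{\mathcal P_1}(\beta)\le u\beta-a=\beta-g$, while $R(\mathcal P_1)=\kappa u=\beta+g$. ∎

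### B.2 Proof of Theorem 2

*Upper bound.* Fix $z\ge\beta$ and $\mathcal P\in\mathcal C$. Apply Lemma 4 to a line of $\mathcal P$ that is optimal at $z$. If its slope exceeds $R^*/\kappa$, the monotonicity in that lemma lets us replace the slope by $R^*/\kappa$. So for some $u\in[0,R^*/\kappa]$,

$$
F_{\mathcal P}(z)\ge R^*-\kappa u+uz-a_\beta(u).
$$

By (4), $F_{\hat{\mathcal P}}(z)\le uz+(1-u)\hat R$. Therefore

$$
F_{\hat{\mathcal P}}(z)-F_{\mathcal P}(z)\le\epsilon+u(\kappa-\hat R)+\min\{\alpha,u(1-u)\}.
$$

Using $F_{\hat{\mathcal P}}(z)\le\hat R$ and $a_\beta(u)\le uz$ instead bounds the same difference by $\epsilon+u(\kappa-\hat R)+u\hat R$. Together with Lemma 1, these two bounds give (7).

*Sharpness.* Let $u$ attain the maximum in (7), and put $a=\min\{\alpha,u\hat R,u(1-u)\}$. Set $\beta=a/u$, or $\beta=0$ if $u=0$. Then $\beta\le\hat R$ and $u+\beta\le1$, so $a\le a_\beta(u)$.

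By Lemma 5, we can give $\hat{\mathcal P}$ the profile $\Pi(0,0,\hat R)$ and a second partition $\mathcal P$ the profile $\Pi(u,a,(R^*-\kappa u)/(1-u))$. If $u=1$, there are no easy cells and the last argument is not needed. The two risks are $\hat R$ and $R^*$. At price $z=\hat R$, (11) gives

$$
F_{\hat{\mathcal P}}(z)-F_{\mathcal P}(z)\ge\hat R-(R^*-\kappa u+u\hat R-a)=\epsilon+u(\kappa-\hat R)+a.
$$

*The worst case over $R^*$.* Let $\hat R=R^*$. For fixed $u$, the expression in braces in (7) is nonincreasing in $R^*$. It is therefore largest at $R^*=\kappa u$, where it equals

$$
\min\{\kappa u(1-u)+\alpha,\ \ \kappa u,\ \ (1+\kappa)u(1-u)\}.
$$

If $\alpha\le\kappa/4$, then $u=1/2$ maximizes the first term, and that term is the smallest there. The maximum is $\kappa/4+\alpha$.

If $\alpha\ge\kappa/4$, the middle term is the smallest up to $u_0=\min\{\sqrt{\alpha/\kappa},1/(1+\kappa)\}\ge1/2$. At $u_0$ it meets one of the other two terms, and both of those decrease afterwards. The maximum is $\kappa u_0=W(\alpha)$. ∎

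### B.3 Proof of Theorem 3

*The bound in (a).* By (2), every $\mathcal P\in\mathcal C$ satisfies

$$
\big|F_{\mathcal P}(z)-\mathbb E_{\mathcal P}\min\{q,z\}\big|\le\alpha. \tag{16}
$$

Let $T(x)=\min\{x,c,\kappa-x\}$, so that $\Psi_c(\mathcal P)=R(\mathcal P)+\mathbb E_{\mathcal P}T(q)$. Fix $\mathcal P$ and $z\ge\beta$. If $z\le c$, then $F_{\hat{\mathcal P}}(z)-F_{\mathcal P}(z)\le c$ by (4). If $z\ge\kappa-c$, then

$$
F_{\hat{\mathcal P}}(z)\le\Psi_c(\hat{\mathcal P})\le\Psi_c(\mathcal P)+\epsilon\le c+F_{\mathcal P}(z)+\alpha+\epsilon.
$$

For $c\le z\le\kappa-c$, put

$$
w=z/\kappa,\qquad\rho=c/(\kappa-z)\le1,\qquad N(x)=\min\{x,z\}-wx.
$$

On $[0,\kappa]$ we have

$$
\rho N\le wT\le N+(2w-1)_+c. \tag{17}
$$

The first inequality holds because $wT$ is concave and agrees with $\rho N$ at $0$, $z$ and $\kappa$, between which $N$ is linear. The second holds because $N\ge(1-w)T$ on $[0,z]$ and $N\ge wT$ on $[z,\kappa]$.

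The quantity $F_{\hat{\mathcal P}}(z)-wR(\hat{\mathcal P})$ is at most $(1-w)z$ by (4), and at most $\mathbb E_{\hat{\mathcal P}}N(q)+\alpha$ by (16). Average these bounds with weights $1-\rho$ and $\rho$, and apply (17):

$$
F_{\hat{\mathcal P}}(z)-w\Psi_c(\hat{\mathcal P})\le\frac{z(\kappa-c-z)}{\kappa}+\frac{c\alpha}{\kappa-z}.
$$

Equations (16) and (17) also give $w\Psi_c(\mathcal P)-F_{\mathcal P}(z)\le\alpha+(2w-1)_+c$. Adding these inequalities and writing $v=\min\{z,\kappa-z\}$ yields

$$
F_{\hat{\mathcal P}}(z)-F_{\mathcal P}(z)\le\epsilon+\alpha+\frac{v(\kappa-c-v)}{\kappa}+\frac{c\alpha}{v}.
$$

Lemma 1 gives the stated bound.

*The choice of $c$.* For $c=V(0)$, the identity $B_c(0)=V(0)$ follows from (12).

Now let $\alpha<\kappa/4$. Fix $v_0\in(\sqrt{\kappa\alpha},\kappa/2)$, and let $M=v_0(\kappa-v_0)/\kappa$, so that $\alpha<M<\kappa/4$. Choose $0<c<\kappa/4-M$. For $v\ge v_0$, the expression maximized in $B_c$ is at most

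$$
\kappa/4-c(v_0/\kappa-\alpha/v_0)<\kappa/4.
$$

For $c\le v\le v_0$, it equals

$$
\Big(1-\frac cv\Big)\frac{v(\kappa-v)}{\kappa}+\frac cv\,\alpha+c\Big(1-\frac{2v}{\kappa}\Big),
$$

which is at most $M+c<\kappa/4$. Thus $B_c(\alpha)<\kappa/4+\alpha=W(\alpha)$.

*Part (b).* Put $\beta=W(\alpha)$ and $u=\beta/\kappa$. Then $u\ge1/2$, $u+\beta\le1$ and $u\beta\le\alpha$.

Apply Lemma 5 to two profiles, both with $q=\kappa$ on mass $u$ and $q=0$ elsewhere. For $\mathcal P_1$, let $e=q$. For $\mathcal P_2$, use $\Pi(u,u\beta,0)$. Their inhomogeneities are $(1-u)\beta$ and $u\beta$, both at most $\alpha$. Moreover, $F_{\mathcal P_1}(\beta)=\beta$ and $F_{\mathcal P_2}(\beta)=0$.

In that construction, $J_1$ and $J_2$ are two-valued with equal marginals, so they are exchangeable. The law of $(X_1,X_2,Y)$ is therefore unchanged when $X_1$ and $X_2$ are swapped. Append a feature $X_0'$, drawn from the conditional law of $X_0$ given $(X_1,X_2,Y)$ with the first two arguments swapped. The black box $b'(X)=X_0'$ then reverses the roles of the two partitions.

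A blind rule selects the same partition for $b$ and $b'$. For one of them it has $\Gamma\ge\beta=W(\alpha)$, and Lemma 1 completes the proof. ∎

## C Supplement to Section 5

Write $G_m=\kappa/(2m^2+\kappa)$.

### C.1 The Values of $V_m$

*Every feasible $g$ is at most $G_m$.* Put $\lambda=z-\beta\ge0$. Condition (8) implies $(1-u)(1+\lambda)\ge g$. Condition (10) implies

$$
u'(\kappa+\beta-z')\ge2g. \tag{18}
$$

By (9), (18) and the Cauchy–Schwarz inequality,

$$
u(\kappa-\lambda)=\big[(u-u')+u'\big]\big[(z'-z)+(\kappa+\beta-z')\big]\ge2m^2g.
$$

Consequently,

$$
1=(1-u)+u\ge g\Big(\frac1{1+\lambda}+\frac{2m^2}{\kappa-\lambda}\Big)\ge g\Big(1+\frac{2m^2}{\kappa}\Big),
$$

since the first parenthesized sum increases on $[0,\kappa)$. Thus (8), (9) and (18) already force $g\le G_m$.

*If $\alpha>0$, then $g=\min\{\alpha,G_m\}$ is feasible.* Take

$$
\beta=z=g,\qquad u=1-g,\qquad u'=u/m,\qquad z'=g+\kappa(m-1)/m.
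$$

Then $a_\beta(u)=ug$ and $a_\beta(u')=u'g$. Condition (8) holds with equality. Conditions (9) and (10) follow from $(1-g)\kappa\ge2m^2g$. We conclude that

$$
\min\{\alpha,G_m\}\le V_m(\alpha)\le G_m. \tag{19}
$$

*The value at $\alpha=0$.* Apply Cauchy–Schwarz to the nonnegative triples

$$
(1-u,\ u-u',\ u')\qquad\text{and}\qquad(z,\ z'-z,\ \kappa-z').
$$

Their sums are $1$ and $\kappa$, so (8)–(10) give $\kappa\ge g(1+\sqrt2\,m)^2$. Equality is attained by taking $\beta=0$ and both triples proportional to $(1,\sqrt2(m-1),\sqrt2)$.

This proves the two formulas in Theorem 4(c). We also have $V_m(\alpha)\ge V_m(0)>0$. Since (18) forces $z'\le2$, compactness shows that $V_m(\alpha)$ is itself feasible.

### C.2 The Upper Bound

On $[\beta,\infty)$, the functions $F_{\mathcal P}$ take values in $[0,1]$, are $1$-Lipschitz, and are constant beyond $\beta+\kappa$. Hence a finite subclass approximates all of them uniformly to any prescribed accuracy. It suffices to treat finite $\mathcal C$ and to find, for each $g>V_m(\alpha)$, a set $\mathcal M$ of at most $m$ partitions with $\Gamma(\mathcal M)\le g$. For finite $\mathcal C$ there are only finitely many such sets, so one of them then has $\Gamma(\mathcal M)\le V_m(\alpha)$.

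Call a line or a partition *good at $z$* if its cost there is at most $F^*(z)+g$. By concavity of $F^*$, each line is good on a closed interval, possibly empty or unbounded.

*The first $m-1$ partitions.* Let

$$
z_1=\inf\{z\ge\beta:z-F^*(z)>g\}.
$$

By (4), every partition is good on $[\beta,z_1)$. By continuity, $z_1-F^*(z_1)\ge g$.

Given $z_i$, let $\ell_i$ be a line that equals $F^*$ at $z_i$ and immediately to its right, and let $u_i$ be its slope. If $i<m$, choose among the lines good at $z_i$ one whose interval reaches furthest to the right. Add its partition to $\mathcal M$, and let $z_{i+1}>z_i$ be the right endpoint of that interval. If the endpoint is infinite, we are done.

Otherwise, $\ell_{i+1}$ is good beyond $z_{i+1}$, so it cannot be good at $z_i$. Likewise, $\ell_i$ is good at $z_i$, so it cannot be good beyond $z_{i+1}$. Thus

$$
\ell_{i+1}(z_i)-\ell_i(z_i)\ge g,\qquad\ell_i(z_{i+1})-\ell_{i+1}(z_{i+1})\ge g.
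$$

Adding gives $(u_i-u_{i+1})(z_{i+1}-z_i)\ge2g$. By Cauchy–Schwarz, (9) holds for $(u,z,u',z')=(u_1,z_1,u_m,z_m)$. Lemma 4, applied to $\ell_1$ at $z_1$, gives (8).

*The last partition.* Let $\mathcal P_m$ be a partition that has $\ell_m$ among its lines. We claim that some $\bar z$ satisfies

$$
R(\mathcal P)\le F_{\mathcal P}(\bar z)+g\qquad\text{for all }\mathcal P\in\mathcal C, \tag{20}
$$

$$
\max\{\ell_m(\bar z),R(\mathcal P_m)\}<F^*(z_m)+2g. \tag{21}
$$

By (19), either $g>\alpha$ or $g>G_m$.

- If $g>\alpha$, take $\bar z=\kappa$. Then (20) follows from (3). Since $g$ is not feasible, (10) fails, which means $\ell_m(\kappa)+a_\beta(u_m)<F^*(z_m)+2g$. Lemma 4 gives $R(\mathcal P_m)\le\ell_m(\kappa)+a_\beta(u_m)$, so (21) holds.
- If $g>G_m$, take $\bar z=\kappa+\beta$. Then (20) follows from (4). By Appendix C.1, (18) fails, which means $\ell_m(\bar z)<F^*(z_m)+2g$. Since $R(\mathcal P_m)=F_{\mathcal P_m}(\bar z)\le\ell_m(\bar z)$, (21) holds again.

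Suppose first that $F^*(\bar z)\le F^*(z_m)+g$. Add a partition that is optimal at $z^+=\max\{\bar z,z_m\}$. It is good on $[z_m,z^+]$ by monotonicity, and on $[z^+,\infty)$ by (20).

In the remaining case $\bar z>z_m$, and (21) shows that both $\ell_m(\bar z)$ and $R(\mathcal P_m)$ are less than $F^*(\bar z)+g$. Add $\mathcal P_m$. Its line $\ell_m$ is good on $[z_m,\bar z]$, and its line that never defers is good on $[\bar z,\infty)$.

In either case $\Gamma(\mathcal M)\le g$. Lemma 1 gives Theorem 4(a). ∎

### C.3 The Lower Bound

Let $g=V_m(\alpha)$. By (19), replacing $\alpha$ with $\min\{\alpha,G_m\}$ does not change $g$, so we may assume $\alpha\le g$. Take a solution of (8)–(10). Then $u<1$ by (8), and $u'>0$ and $z'<\kappa$ by (10).

If $m=1$, replace $(u,z)$ by $(u',z')$. This preserves (8), by the monotonicity in Lemma 4. For any $m$, let $(u_i,z_i)$, $1\le i\le m$, be equally spaced points from $(u,z)$ to $(u',z')$. By (9),

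$$
(u_i-u_{i+1})(z_{i+1}-z_i)\ge2g\qquad(1\le i<m).
$$

*The lines.* Put $u_0=1$ and $u_{m+1}=0$. Define affine functions $\ell_i$ with slopes $u_i$ by

$$
\ell_0(x)=x,\qquad\ell_1(z_1)=z_1-g,\qquad\ell_{i+1}(z_i)=\ell_i(z_i)+g\quad(1\le i\le m).
$$

Each difference $\ell_i-\ell_{i+1}$ is nondecreasing. For $1\le i\le m$, it is at most $-g$ on $(-\infty,z_i]$. For $0\le i<m$, it is at least $g$ on $[z_{i+1},\infty)$. Summing consecutive differences gives, for $1\le j\le m$,

$$
\ell_i(z_j)\ge\ell_j(z_j)+g\quad(0\le i\le m+1,\ i\ne j),\qquad \ell_i(\kappa)\ge\ell_j(\kappa)+g\quad(0\le i<j). \tag{22}
$$

*The partitions.* For $1\le i\le m+1$, put

$$
a_i=a_\beta(u_i)\le g,\qquad r_i=\frac{\ell_i(0)+a_i}{1-u_i}.
$$

We check that $r_i\in[0,\kappa]$. Condition (8) gives $r_1\ge0$. For $i\ge2$, (22) gives $\ell_i(z_1)\ge z_1$, so $\ell_i(0)\ge0$ and $r_i\ge0$.

The inequality $r_i\le\kappa$ is equivalent to $\ell_i(\kappa)+a_i\le\kappa$. For $i\le m$, it holds because $\ell_i(\kappa)\le\kappa-g$ by (22). For $i=m+1$, we have $a_{m+1}=0$ and $\ell_{m+1}(\kappa)=\ell_m(z_m)+g\le z_m<\kappa$.

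Lemma 5 therefore provides an instance satisfying (2) whose partitions $\mathcal P_1,\dots,\mathcal P_{m+1}$ have profiles $\Pi(u_i,a_i,r_i)$. By (11), deferring on exactly the hard cells of $\mathcal P_i$ gives the line $\ell_i$.

*Every partition is needed.* At prices $x\in[\beta,\kappa]$, deferring on hard cells is optimal. All easy cells of a partition have the same $(q,e)$, so it is optimal to defer on all or none of them. Hence

$$
F_{\mathcal P_i}(x)=\min\{\ell_0(x),\ell_i(x)\}\qquad(\beta\le x\le\kappa).
$$

By (22), for each $j\le m$ the partition $\mathcal P_j$ beats every other partition by at least $g$ at price $z_j$.

At price $\beta+\kappa$, the cost of $\mathcal P_i$ is $R(\mathcal P_i)=\ell_i(\kappa)+a_i$. Condition (10) gives

$$
R(\mathcal P_m)\ge\ell_m(z_m)+2g=R(\mathcal P_{m+1})+g.
$$

For $i<m$, (22) gives $R(\mathcal P_i)\ge\ell_m(\kappa)+g\ge R(\mathcal P_m)$. So $\mathcal P_{m+1}$ also beats every other partition by at least $g$ at some price.

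Any selection of at most $m$ partitions omits one of these $m+1$, and therefore has $\Gamma\ge g$. Lemma 1 gives Theorem 4(b).

Finally, Theorem 1 and parts (a) and (b) of Theorem 4 identify $V(\alpha)$ and $V_1(\alpha)$ with the same quantity: the supremum of $\inf_{\mathcal P\in\mathcal C}\Gamma(\{\mathcal P\})$ over instances satisfying (2). Hence $V_1=V$, which completes part (c). ∎
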